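# The Trainable Capacity of Wide Weight-Sharing Residual Networks: Ensembles & the Role of Skip Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many labels training can fit in a model of deep residual networks. The network is fully connected, has centered and normalized ReLU units, and consists of $B$ blocks that skip $k$ layers each. Its edges share $\Lambda$ trainable weights at random. The inputs are Gaussian, the width tends to infinity, and then $\Lambda$ does. Training means any algorithm that accesses the network through polynomially many evaluations of its outputs and gradients. Fitting means reaching a fixed accuracy strictly between $1/2$ and $1$.

In this model, the number of labels that can be fitted per weight is of order $\min\{B,\chi^k\}$, where $\chi=\pi/(\pi-1)$. Gradient descent attains this order when the normalization scales are raised one block at a time. No training algorithm exceeds it, even one that learns the scales. A plain network of depth $p$ has weights that fit order $p$ labels per weight, but training fits only $O(1)$. Skips of bounded length do not remove this ceiling. Skips of logarithmic length raise it to order $p/\log p$, and no skip length does better.

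## 1 Introduction

Residual networks (He et al., 2016) can be unraveled into ensembles of paths of different lengths (Veit et al., 2016). Littwin & Wolf (2016) proposed that this ensemble changes during training. In their account, the scales of batch normalization grow, weight moves from shallow paths to deep ones, and the network gains capacity while remaining easy to optimize. They supported this account with a spin glass approximation.

The account raises a quantitative question. *How much of the capacity created by depth can training reach, with and without skip connections?* We answer it under the weight-sharing assumptions of Littwin & Wolf, with the true ReLU gates and centered normalization. We work with Gaussian inputs at infinite width, and allow every algorithm that makes polynomially many black-box forward and backward passes. For depth $p$, the number of labels per weight that can be fitted to a fixed accuracy is as follows.

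| Architecture | By the best weights | By training |
|---|---|---|
| Plain | $\Theta(p)$ | $O(1)$ |
| Residual, skip length $k$, learned scales | $\Theta(p)$ | $\Theta(\min\{p/k,\chi^k\})$ |
| Residual, best skip length | $\Theta(p)$ | $\Theta(p/\log p)$ |
| Every layer connected to the output | $\Theta(p)$ | $\Theta(p)$ |

Thus the mechanism of Littwin & Wolf is optimal in this model, up to a constant: growing the scales, with one gradient step per block, matches every black-box algorithm. Its benefit depends on the skip length. For the single-layer skips that they analyzed, the number of labels fitted per weight stays bounded at every depth. This agrees in spirit with the remark of He et al. (2016) that they saw no advantage from single-layer branches.

Earlier theory explains skip connections through critical points (Hardt & Ma, 2017; Shamir, 2018; Yun et al., 2019), initialization (De & Smith, 2020), or convergence rates in linear networks (Zhang et al., 2026). That depth multiplies capacity is known from explicit choices of weights (Bartlett et al., 2019; Vardi et al., 2022). We know of no earlier matching bounds on the part of this capacity that skip connections make trainable.

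The closest technical work concerns random landscapes. Subag (2021) and Huang & Sellke (2021) found the threshold of Lipschitz algorithms for spherical spin glasses, and Montanari & Subag (2023; 2026) did so for systems of Gaussian equations. Their constants are sharp. Ours are not, but our impossibility result assumes no stability and allows any polynomial number of queries. Addario-Berry & Maillard (2020) found a query threshold for Gaussian fields on trees. The principle that an algorithm gains separately at each length scale is present in all of these works.

## 2 A recap of Littwin & Wolf (2016)

Let $\mathbb S$ be the unit sphere of $\mathbb R^\Lambda$. A *mixed spherical spin glass* is a centered Gaussian field on $\mathbb S$ with covariance $\xi(\langle w,w'\rangle)$, where $\xi(q)=\sum_{r\ge1}\epsilon_r^2q^r$ and $\xi(1)=1$. We write $\xi(q)=\mathbb E\,q^Z$ and call the random integer $Z$ the *interaction order*.

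Following Choromanska et al. (2015), Littwin & Wolf replace the ReLU gates by independent Bernoulli variables and use four assumptions:

- **A1.** Different paths receive independent Gaussian inputs.
- **A2.** The network has only $\Lambda$ distinct weights.
- **A3.** These weights are spread evenly over the edges.
- **A4.** The vector of distinct weights lies on a sphere.

For $p$ layers with single-layer skips, they obtain a spin glass with $\epsilon_r\propto\binom{p-1}{r-1}\beta^r$, where $\beta$ is proportional to the scale of the weights. They show that $Z$ concentrates near $p\beta/(1+\beta)$ and give local conditions under which a gradient step increases the scale. They also compare mean numbers of critical points using Auffinger & Ben Arous (2013).

We build A2–A4 into the architecture. We drop A1 and the Bernoulli gates. We also keep the mean subtraction of batch normalization, which they omit and which is essential to our results.

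## 3 Residual nets with true gates

Every weight matrix is $n\times n$ and has entries

$$W(w)_{ij}=\sqrt{\Lambda/n}\;\varepsilon_{ij}\,w_{I_{ij}},\qquad w\in\mathbb S .$$

The signs $\varepsilon_{ij}$ and the indices $I_{ij}\in\{1,\dots,\Lambda\}$ are uniform, independent over all entries of all matrices, and fixed during training. This is the hashed weight sharing of Chen et al. (2015), with one pool for all layers.

The activation $\sigma$ is the ReLU, shifted and scaled to have mean $0$ and variance $1$ on a standard Gaussian. This models batch normalization with population statistics. The network has $B$ blocks of $k$ layers, and its depth is $p=Bk$:

$$\mathcal N_0=W_0x,\qquad \mathcal N_b=\cos\theta_b\,\mathcal N_{b-1}+\sin\theta_b\,\sigma\big(W_{b,k}\cdots\sigma(W_{b,1}\mathcal N_{b-1})\big),\qquad Y=\frac{\langle\varepsilon,\mathcal N_B\rangle}{\sqrt n}. \tag{1}$$

Here $\varepsilon$ is another independent sign vector. The trainable parameters are $w\in\mathbb S$ and the scales $\theta\in[0,\pi/2]^B$. We put $s_b=\sin^2\theta_b$. Adding branch $b$ with a batch normalization multiplier $\lambda_b$ corresponds to $s_b=\lambda_b^2/(1+\lambda_1^2+\dots+\lambda_b^2)$. The *plain network* has all $\theta_b=\pi/2$. It can also be viewed as a single block with $k=p$.

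The inputs $x_1,\dots,x_M$ are independent $N(0,I_n)$ vectors, and $y_1,\dots,y_M\in\{\pm1\}$ are any fixed labels. We write $Y_i$ for the output on $x_i$. The *accuracy* is the fraction of indices with $y_iY_i>0$.

For standard Gaussians $g,g'$ with correlation $t$, the formula of Cho & Saul (2009) gives

$$\kappa(t):=\mathbb E\,\sigma(g)\sigma(g')=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t-1}{\pi-1}=\sum_{j\ge1}\kappa_jt^j .$$

The $\kappa_j$ form a probability distribution with $\kappa_1<1$ and mean $\chi=\pi/(\pi-1)$. This mean is the known rate of gradient explosion under batch normalization (Yang et al., 2019). Since $\kappa''(t)\propto(1-t^2)^{-1/2}$, we have $\kappa_j=O(j^{-5/2})$. In particular, the moment of order $\nu=5/4$ is finite.

To describe the wide limit, let $L_w(u)=\bigoplus_j\sqrt{\kappa_j}\,(w\otimes u)^{\otimes j}$ and define the unit vectors

$$\phi_0=\psi_0=w,\qquad \psi_b=L_w^{\,k}(\phi_{b-1}),\qquad \phi_b=\cos\theta_b\,\phi_{b-1}\oplus\sin\theta_b\,\psi_b .$$

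They lie in a Hilbert space $\mathcal H$ in which $\psi_0,\dots,\psi_B$ occupy orthogonal summands. Let $G=(G_1,\dots,G_M)$ consist of independent isonormal processes on $\mathcal H$. That is, each $G_i$ is centered Gaussian and $\mathbb E\,G_i(u)G_i(u')=\langle u,u'\rangle$.

**Lemma 1.** *Fix $\Lambda,M,B,k$. As $n\to\infty$, the outputs $Y_i(w,\theta)$ and their back-propagated derivatives on $\mathbb S\times[0,\pi/2]^B$ converge, in finite-dimensional distributions, to $G_i(\phi_B(w,\theta))$ and its derivatives.*

Proofs are collected in Appendix B. Lemma 1 is the usual wide-network argument (cf. Daniely et al., 2016), applied to the weights. Winer & Hanin (2025) study the analogous field over the inputs.

Except in Proposition 1, we work in this limit and set $Y_i=G_i(\phi_B)$. For fixed $\theta$, each output is then exactly a mixed spherical spin glass. We let $M=\lceil\alpha\Lambda\rceil$. "With high probability" (whp) refers to $\Lambda\to\infty$ with all other parameters fixed.

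**Definition 1.** A *query* is a vector $u\in\mathcal H$, and its answer is $G(u)\in\mathbb R^M$. A *$Q$-query algorithm* makes at most $Q$ adaptive queries and returns parameters $(\hat w,\hat\theta)$. It may use the labels, internal randomness and unlimited computation.

A forward pass over the whole training set is one query. All the per-example gradients at one point cost at most $\Lambda+B$ queries. The definition therefore covers polynomially many steps of SGD, Adam or Gauss–Newton, with any loss, initialization and schedule. It does not cover algorithms that inspect the inputs, the hidden units or the sharing pattern directly.

## 4 Capacity and trainable capacity

Our main result is the following.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ and integer $D\ge1$ there are constants $c_\gamma,C_{\gamma,D}>0$ such that, in the wide limit, the following hold for all $B,k\ge1$.*

*(a) If $\alpha\le c_\gamma\min\{B,\chi^k\}$, then gradient descent with growing scales (Section 6) reaches accuracy at least $1-\gamma$ whp, in at most $B$ steps.*

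*(b) If $\alpha\ge C_{\gamma,D}\min\{B,\chi^k\}$, then every $\Lambda^D$-query algorithm has accuracy at most $1/2+\gamma$ whp.*

The proof of (b) also covers Lipschitz losses, such as the hinge and absolute losses used by Littwin & Wolf. The training loss stays close to that of an untrained network.

The next theorem shows what the best weights can do.

**Theorem 2.** *For every $\gamma\in(0,1/2)$ there are $c_\gamma,C_\gamma>0$ such that, in the wide limit, the following hold whp.*

*(a) If $\alpha\le c_\gamma p$, some $w$ gives the plain network of depth $p$ accuracy at least $1-\gamma$.*

*(b) If $\alpha\ge C_\gamma p$, no $(w,\theta)$ gives the network (1) accuracy above $1/2+\gamma$.*

Theorem 1(b) with $B=1$ shows that training a plain network fits $O(1)$ labels per weight. For large $p$ there is therefore a wide range of $\alpha$ in which the plain network has weights with 99% accuracy, while training stays below 51%.

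Among architectures with $Bk\le p$, the largest value of $\min\{B,\chi^k\}$ has order $p/\log p$. Indeed, if $k\le\frac12\log_\chi p$ then $\chi^k\le\sqrt p$, and otherwise $B\le2p/\log_\chi p$. For large $p$, the choice $k=\lceil\log_\chi p\rceil$, $B=\lfloor p/k\rfloor$ attains this order.

Theorem 1 passes to finite networks when evaluations have finite precision.

**Proposition 1.** *Suppose that an algorithm, which does not depend on $n$, observes outputs and derivatives of the finite network (1), each with independent $N(0,\varsigma^2)$ noise. For every sufficiently small fixed $\varsigma>0$, Theorem 1 holds in the limit $n\to\infty$ followed by $\Lambda\to\infty$.*

## 5 The effective size of the ensemble

### 5.1 The interaction order

Fix $\theta$, and let $K_q$ be the $k$-fold iterate of $t\mapsto\kappa(qt)$. Then $\langle\phi_b(w),\phi_b(w')\rangle=\xi_b(q)$ for $q=\langle w,w'\rangle$, where

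$$\xi_0(q)=q,\qquad \xi_b(q)=(1-s_b)\,\xi_{b-1}(q)+s_b\,K_q(\xi_{b-1}(q)). \tag{2}$$

As in Liang & Tran-Bach (2022), composed kernels describe a branching process. Here particles travel from the output to the input.

- With probability $1-s_b$, a particle entering block $b\ge1$ passes on to block $b-1$.
- Otherwise it *takes the branch*. It starts a Galton–Watson process with offspring law $(\kappa_j)$ and generation sizes $N_1,\dots,N_k$. It scores $N_1+\dots+N_k$, and the last generation enters block $b-1$.
- A particle entering block $0$ scores $1$.

The population never decreases, because $\kappa(0)=0$. Since $K_q(t)=\mathbb E\,q^{N_1+\dots+N_k}t^{N_k}$, the interaction order $Z$ of the network is the total score generated by one particle entering block $B$.

Let $Z_b$ be the total score generated by a particle that takes branch $b$, and let $Z_0=1$. Then $Z_b$ is the interaction order of $G_i(\psi_b)$, and the law of $Z$ is a mixture of the laws of $Z_0,\dots,Z_B$. Put $X=\chi^k$, $a=\chi/(\chi-1)$, and

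$$U_0=1,\qquad U_1=(1+a)X,\qquad U_{b+1}=\big(1+s_b(X-1)\big)U_b\quad(b\ge1). \tag{3}$$

From now on, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 2.** *For all $k$, $\theta$, $b$ and $\delta\in(0,1)$,*

$$cU_b\le\mathbb EZ_b\le U_b,\qquad \mathbb EZ_b^\nu\le CU_b^\nu,\qquad \mathbb P(Z_b\ge cU_b)\ge c,\qquad \mathbb P(N_k\le\delta X)\le C\delta^c .$$

With true gates, the interaction order can thus be exponential in the depth. Interactions of order $r$ vary over distances of order $r^{-1/2}$ in weight space. The following quantity counts the length scales that carry a substantial part of the output.

**Definition 2.** Let $\omega_j=\mathbb P(2^j\le Z<2^{j+1})^{1/2}$. The *effective ensemble size* is $\mathcal E(Z)=\big(\sum_{j\ge0}\omega_j\big)^2$.

If $Z$ is spread evenly over $m$ dyadic ranges, then $\mathcal E(Z)=m$, however large $Z$ is.

**Theorem 3.** *For every $B$, $k$ and $\theta$, the interaction order of the network satisfies $\mathcal E(Z)\le C\min\{B,\chi^k\}$.*

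### 5.2 The effective size limits training

The next two results concern general spin glasses. The first says that polynomially many queries are informative about only $e^{O(\Lambda)}$ cells at a given length scale. The constant in the exponent does not depend on that scale.

**Lemma 3.** *Let $\Psi(w)=\bigoplus_{r\le m<2r}\sqrt{\beta_m}\,w^{\otimes m}$, where $(\beta_m)$ is a probability vector. Let $0<\delta<1$, and let $\mathcal A\subset\mathbb S$ be $\delta/\sqrt{2r}$-separated. If $\Lambda\ge\Lambda_0(D,r)$, then every orthogonal projection $P$ of rank at most $\Lambda^D$ satisfies*

$$\#\{w\in\mathcal A:\ |P\Psi(w)|>\delta\}\le(CD/\delta)^{2\Lambda}.$$

**Theorem 4.** *For all $\eta>0$ and $D\ge1$ there is a constant $C_{\eta,D}$ with the following property. Let $\phi:\mathbb S\to\mathcal H$ satisfy $\langle\phi(w),\phi(w')\rangle=\mathbb E\langle w,w'\rangle^Z$, where the law of $Z\ge1$ is fixed and has finite mean. Let $f$ be $1$-Lipschitz and let $g$ be a standard Gaussian. If $\alpha\ge C_{\eta,D}\,\mathcal E(Z)$, then the output $\hat w$ of any $\Lambda^D$-query algorithm satisfies whp*

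$$\Big|\frac1M\sum_{i=1}^Mf\big(y_iG_i(\phi(\hat w))\big)-\mathbb Ef(g)\Big|\le\eta .$$

In particular, moving a narrow band of interaction orders to higher and higher values keeps the trainable capacity bounded. An unbounded gain requires an ensemble that keeps its shallow members as it acquires deep ones.

## 6 Gradient descent with growing scales

Let

$$T=\min\Big\{B,\Big\lfloor\frac{X-1}{\chi-1}\Big\rfloor\Big\}.$$

Start at any fixed $w_0\in\mathbb S$ with all $\lambda_b=0$. For $b=1,\dots,T$, do the following.

1. Raise $\lambda_b$ from $0$ to $1$, so that $s_b=1/(b+1)$.
2. Take one spherical gradient step on the loss $-\frac1M\sum_iy_iY_i$ of the current network. The step has arc length $\mu U_b^{-1/2}$ and ends at $w_b$.

Here $\mu$ is a small absolute constant. The linear loss is the form to which Littwin & Wolf reduce their two losses.

Put $\bar G=M^{-1/2}\sum_iy_iG_i$, $H_b(w)=\bar G(\psi_b(w))$ and $S_b=H_0+\dots+H_b$. At stage $b$ the feature vector is $(b+1)^{-1/2}(\psi_0\oplus\dots\oplus\psi_b)$. The step therefore follows the spherical gradient $\nabla S_b(w_{b-1})$.

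**Theorem 5.** *There is an absolute constant $\mu>0$ with the following property. Let $1\le T\le B$, and fix any scales for which $U_{b+1}\ge\chi U_b$ when $0\le b<T$. Starting from a fixed $w_0$, obtain $w_b$ from $w_{b-1}$ by moving an arc length $\mu U_b^{-1/2}$ along the great circle in the direction $\nabla S_b(w_{b-1})$. Then $S_T(w_T)\ge cT\sqrt\Lambda$ whp.*

Each new block supplies an independent landscape on a finer scale. A short step gains order $\sqrt\Lambda$ in that landscape without undoing the earlier gains. The gains add linearly, while normalization costs only a factor $\sqrt T$. Under the rule $\lambda_b=1$, a new block is finer than its predecessor by a fixed factor only while $b$ is at most of order $\chi^k$. This is where the skip length enters.

The restriction disappears if the shortcuts lead directly to the output.

**Theorem 6.** *Take the plain network with $k=1$ and $B=p$, and replace its output by $(n(p+1))^{-1/2}\langle\varepsilon,\mathcal N_0+\dots+\mathcal N_p\rangle$. In the wide limit, if $\alpha\le c_\gamma p$, then connecting the layers to the output one at a time, with one gradient step after each, reaches accuracy at least $1-\gamma$ whp. If $\alpha\ge C_\gamma p$, then whp no weights have accuracy above $1/2+\gamma$.*

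## 7 Conclusion

In wide weight-sharing networks on Gaussian inputs, depth determines how many labels can be stored, and the skip pattern determines how many black-box training can fit. The growing scales proposed by Littwin & Wolf reach the second limit up to a constant. The gain is exponential in the skip length until it is capped by the number of blocks.

Our results concern a fixed accuracy, and the width is sent to infinity first. They leave open the sharp constants, exact interpolation, correlated inputs, and networks in which every edge has its own weight.

## Appendix A. Summary of notations

| Symbol | Description |
|---|---|
| $n$, $B$, $k$, $p$ | Width, number of blocks, skip length, depth $Bk$ |
| $\Lambda$, $M$, $\alpha$ | Number of weights, number of examples, their limiting ratio |
| $\theta_b$, $s_b$, $\lambda_b$ | Three parametrizations of the scale of block $b$ |
| $\kappa$, $\chi$ | Activation kernel and its slope at $1$ |
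| $X$, $a$, $\nu$ | $\chi^k$, $\chi/(\chi-1)$, $5/4$ |
| $\phi_b$, $\psi_b$ | Feature vectors of the output of block $b$ and of its branch |
| $G$, $\bar G$ | $\mathbb R^M$-valued isonormal process, and $M^{-1/2}\sum_iy_iG_i$ |
| $Z$, $Z_b$, $U_b$ | Interaction orders of the network and of branch $b$, and the order of $\mathbb EZ_b$ |
| $\omega_j^2$, $\mathcal E$ | Mass of the $j$th dyadic range, effective ensemble size |

## Appendix B. Proofs

We use three standard facts. The Gaussian tools can be found in Vershynin (2018).

**(F1)** Martingale differences satisfy $\mathbb E|\sum_i\Delta_i|^\nu\le2\sum_i\mathbb E|\Delta_i|^\nu$ (von Bahr & Esseen, 1965).

**(F2)** Suppose that $\mathcal T\subset\mathcal H$ can be covered by $(A/h)^d$ balls of radius $h$ for every $h\le1$, where $A\ge2$. Then $G$ has a continuous version on $\mathcal T$. For each $h\le1$, with probability at least $1-e^{-d}$,

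$$\sup_{u,u'\in\mathcal T,\ |u-u'|\le h}|G(u)-G(u')|\le Ch\Big(\sqrt M+\sqrt{d\log(A/h)}\Big).$$

This is Dudley's bound for the set of differences, followed by Chevet's inequality and Gaussian concentration.

**(F3)** If $m$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $h$, their expected maximum is at least $ch\sqrt{\log m}$ (Sudakov).

### Proof of Lemma 1

Fix finitely many parameter points and tangent directions. We follow the resulting finite family of layer vectors and their derivatives through the network. The induction hypothesis has two parts:

- Their inner products, divided by $n$, converge in probability to those of the corresponding Hilbert space vectors.
- For each vector $u$, the quantity $n^{-1}\sum_ju_j^4$ is bounded in probability.

Both hold for the inputs, which correspond to orthonormal vectors.

Condition on everything computed before a new matrix $W$. The coordinates of the vectors $W(v)u$ are then i.i.d. over the rows. Each is a sum of independent symmetric terms, and

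$$\mathbb E\big[(W(v)u)_1(W(v')u')_1\big]=\langle v,v'\rangle\langle u,u'\rangle/n .$$

Lyapunov's theorem gives joint Gaussian limits, and Khintchine's inequality bounds all conditional moments. So empirical averages over the rows converge to Gaussian expectations, for every function of polynomial growth that is almost surely continuous under the limit law. This handles the linear first layer.

For the other layers, apply the same statement to products of the quantities $\sigma(z)$ and $\sigma'(z)\dot z$, where $z=W(w)u$ and $\dot z=W(\dot w)u+W(w)\dot u$. Each coordinate of $z$ has a standard Gaussian limit, so the jump of $\sigma'$ does not matter. In the limit, $\sigma'(z)\dot z$ is the $L^2$ derivative of $\sigma(z)$, by dominated convergence. By the definition of $\kappa$, the limiting inner products are those obtained by applying $L_w$ and differentiating.

The limits of $\sigma(z)$ and $\sigma'(z)\dot z$ have mean zero. By conditional independence of the rows, the new vectors are asymptotically orthogonal to all earlier ones. This gives the direct sum in the definition of $\phi_b$. Different inputs keep orthogonal features because $\kappa(0)=0$. A last application of Lyapunov's theorem, to the output signs, proves the lemma. ∎

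### Proof of Lemma 2

The case $b=0$ is trivial. Let $m_b=\xi_b'(1)$, so that $m_0=1$. We have

$$\mathbb EZ_b=a(X-1)+Xm_{b-1},\qquad m_b=(1-s_b)m_{b-1}+s_b\mathbb EZ_b .$$

Induction gives $\mathbb EZ_b+a=X(m_{b-1}+a)=U_b$. Since $\mathbb EZ_b\ge1$, the first claim follows.

By (F1), $\mathbb E|N_{j+1}-\chi N_j|^\nu\le C\chi^j$. The increments of $N_j/\chi^j$ are therefore summable in $L^\nu$, and $\|N_j\|_\nu\le C\chi^j$. Hence

$$R_i:=N_1+\dots+N_k+N_km_{i-1}\quad\text{satisfies}\quad\|R_i\|_\nu\le CU_i .$$

Expose the process defining $Z_b$ one block at a time, and consider the martingale of conditional expectations of $Z_b$. After block $b$ its value is distributed as $R_b$. For $1\le i<b$, the expected number of particles entering block $i$ is $XU_b/U_{i+1}$. Each contributes to the increment an independent centered copy of $\mathbf 1\{\text{branch}\}(R_i-m_{i-1})$. By (F1), the $\nu$th absolute moment of this increment is at most

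$$C\,\frac{XU_b}{U_{i+1}}\,s_iU_i^\nu\le CU_b\,(U_{i+1}-U_i)\,U_{i+1}^{\nu-2}\le CU_b\int_{U_i}^{U_{i+1}}t^{\nu-2}\,dt .$$

Here we used $Xs_iU_i\le a(U_{i+1}-U_i)$. Summing over $i$ and applying (F1) again gives $\mathbb EZ_b^\nu\le CU_b^\nu$.

Hölder's inequality gives $\frac12\mathbb EZ_b\le\|Z_b\|_\nu\,\mathbb P(Z_b\ge\frac12\mathbb EZ_b)^{1-1/\nu}$, which proves the third claim.

In the same way, $\mathbb P(N_j\ge\chi^j/2)\ge c_0$ for all $j$ and some absolute $c_0\in(0,1)$. For $j\le k$, the variable $N_k$ is a sum of $N_j$ independent copies of $N_{k-j}$. Therefore

$$\mathbb P\big(N_k<\chi^{k-j}/2\big)\le\kappa^{\circ j}(1-c_0)\le\Big(\frac{\kappa(1-c_0)}{1-c_0}\Big)^j .$$

The last inequality holds because $\kappa(t)/t$ is increasing and less than $1$ on $(0,1)$. For $j>k$ the event is empty. For $\delta<1/2$, take the largest $j\ge0$ with $\chi^{-j}/2>\delta$ to obtain the last claim. For $\delta\ge1/2$ it is trivial. ∎

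### Proof of Theorem 3

We use the following criterion. If $S\ge1$ and $\Gamma\subset\mathbb R$ is finite, then

$$\mathbb P\big(\operatorname{dist}(\log_2Z,\Gamma)>t\big)\le Ce^{-ct/S}\ \text{ for all }t\ge0\quad\Longrightarrow\quad\mathcal E(Z)\le CS|\Gamma|. \tag{4}$$

Indeed, at most $4S|\Gamma|$ integers $j$ have $\operatorname{dist}(j,\Gamma)\in[lS,(l+1)S)$, and their masses $\omega_j^2$ sum to at most $Ce^{-cl}$. Apply Cauchy–Schwarz within each such group and sum over $l\ge0$.

**The bound $C\chi^k$.** Fix $q\in(0,1)$ and put $F(t)=t-K_q(t)$. This function is concave on $[0,1]$. Since $K_q(t)\le\kappa(t)\le\kappa_1t+(1-\kappa_1)t^2$, we have $F(t)\ge(1-\kappa_1)t(1-t)$.

By (2), $\xi_b=\xi_{b-1}-s_bF(\xi_{b-1})$. Put $A_b=1-s_bF'(\xi_{b-1})$, which is positive. Concavity of $F$ and monotonicity of $K_q$ in $q$ give, respectively,

$$F(\xi_b)\le A_bF(\xi_{b-1}),\qquad \xi_b'(q)\ge A_b\,\xi_{b-1}'(q).$$

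So $\xi_b'(q)/F(\xi_b(q))$ is nondecreasing in $b$. Its initial value is $1/F(q)$, and $F(q)\le1-\mathbb Eq^{Z_1}\le U_1(1-q)$. With $S=U_1/(1-\kappa_1)\le CX$, we conclude that

$$(1-q)\,\xi_B'(q)\ge\xi_B(q)\big(1-\xi_B(q)\big)/S .$$

Let $f(t)=\xi_B(1-2^{-t})$ for $t\ge0$, and let $f(t_*)=1/2$. The last display says that $\log_2(f/(1-f))$ has derivative at least $1/S$. Hence $f(t)\le2^{(t-t_*)/S}$ and $1-f(t)\le2^{(t_*-t)/S}$.

Since $f(t)=\mathbb E(1-2^{-t})^Z$, we also have

$$\mathbb P(Z\le2^{t-1})\le2f(t),\qquad \mathbb P(Z\ge2^t)\le2(1-f(t)).$$

Thus (4) applies with $\Gamma=\{t_*\}$.

**The bound $CB$.** Take $S=1$ and $\Gamma=\{\log_2U_0,\dots,\log_2U_B\}$. Since the law of $Z$ is a mixture, it suffices to check the tail bound in (4) for each $Z_b$ with $b\ge1$.

Fix $\delta\in(0,1)$. By Markov's inequality and Lemma 2, outside an event of probability $C\delta^c$ we have $Z_b\le U_b/\delta$, and at least $\delta X$ particles leave block $b$. Let $i$ be the largest index with $1\le i<b$ and $s_iX\ge\delta^{-2}$. If there is none, let $i=0$. We claim that

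$$Z_b\ge c\delta U_{i+1}$$

outside a further event of probability $C\delta$.

For $i=0$, this follows from $Z_b\ge\delta X$. For $i\ge1$, condition on the number of particles entering block $i$, and suppose it is at least $\delta X$. By Lemma 2, each of them independently takes the branch and generates a score of at least $cU_i$ with probability at least $cs_i$. The number that do so is binomial, with mean at least $c\delta Xs_i\ge c/\delta$. By Chebyshev's inequality, it is at least half its mean except with probability $C\delta$. Then $Z_b\ge c\delta Xs_iU_i$, and the claim follows from $U_{i+1}\le2Xs_iU_i$.

We have shown that $Z_b\in[c\delta U_{i+1},U_b/\delta]$ with probability at least $1-C\delta^c$. By the choice of $i$, we have $U_{l+1}/U_l\le1+\delta^{-2}$ for $i<l<b$. So every point of that interval is within a factor $C\delta^{-2}$ of some $U_l$ with $l\le b$. This is the required tail bound. ∎

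### Proof of Lemma 3

We select a ball in which the set is well spread. The device is analogous to the choice of a spread subfamily in Alweiss et al. (2021).

Let $\mathcal S$ be the set being counted, and assume it is nonempty. By comparing volumes, a ball of radius $\rho$ contains at most $(1+2\rho\sqrt{2r}/\delta)^\Lambda$ points of $\mathcal A$. Taking $\rho=1$ proves the lemma when $\delta^2\le1/r$. So assume that $\delta^2>1/r$.

Put $J=8D$ and $\rho_0=4\sqrt{J/r}/\delta$. Among closed balls $\mathsf B(z,\rho)\subset\mathbb R^\Lambda$ with $\rho\ge\rho_0$, choose one that maximizes

$$\rho^{-\sqrt\Lambda}\,|\mathcal S\cap\mathsf B(z,\rho)| .$$

A maximizer exists because $\mathcal S$ is finite. If $\rho\le2\rho_0$, comparison with $\mathsf B(0,\max\{1,\rho_0\})$ gives

$$|\mathcal S|\le r^{\sqrt\Lambda/2}\big(C\sqrt J/\delta^2\big)^\Lambda ,$$

which proves the lemma for large $\Lambda$. It remains to rule out $\rho>2\rho_0$.

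Suppose that $\rho>2\rho_0$, and let $w$ be uniform on $\mathcal S\cap\mathsf B(z,\rho)$. By maximality, any ball of radius $t\rho$ with $t\ge1/2$ contains $w$ with probability at most $t^{\sqrt\Lambda}$. Choose a unit vector $e$ with $z\in\mathbb Re$, and let $w_\perp$ be the component of $w$ orthogonal to $e$. We obtain two estimates.

1. A unit vector with $|w_\perp|\le\rho/4$ lies within $\rho/2$ of $e$ or of $-e$. Hence $\mathbb P(|w_\perp|\le\rho/4)\le2^{1-\sqrt\Lambda}$.
2. Let $v\perp e$ be a unit vector and let $0<t\le1/2$. The part of $\mathsf B(z,\rho)$ where $\langle w,v\rangle\ge t\rho$ lies in $\mathsf B(z+t\rho v,\rho\sqrt{1-t^2})$. Hence $\mathbb P(|\langle w,v\rangle|\ge t\rho)\le2e^{-t^2\sqrt\Lambda/2}$.

Let $w'$ be an independent copy of $w$, and take $t=\Lambda^{-1/8}$. Outside an event of probability $Ce^{-\Lambda^{1/4}/2}$, the vectors $w_\perp$ and $w'_\perp$ are nonzero, and the angle $\vartheta$ between them satisfies $|\cos\vartheta|\le4\Lambda^{-1/8}$.

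Extend $e$ to an orthonormal basis. Let $\Pi$ project onto the basis tensors with at least $J$ factors different from $e$. Then

$$\langle\Pi\Psi(w),\Pi\Psi(w')\rangle=\sum_m\beta_m\sum_{l\ge J}\binom ml\big(\langle w,e\rangle\langle w',e\rangle\big)^{m-l}\langle w_\perp,w'_\perp\rangle^l .$$

This has absolute value at most $|\cos\vartheta|^J$, by the binomial theorem and Cauchy–Schwarz. Since $\|P\|_{HS}\le\Lambda^{D/2}$,

$$\mathbb E|P\Pi\Psi(w)|^2\le\Lambda^{D/2}\big(\mathbb E\langle\Pi\Psi(w),\Pi\Psi(w')\rangle^2\big)^{1/2}\le\Lambda^{D/2}\big(16^J\Lambda^{-2D}+Ce^{-\Lambda^{1/4}/2}\big)^{1/2}=o(1).$$

On the other hand, $|(I-\Pi)\Psi(w)|^2$ is at most the probability that a $\mathrm{Bin}(r,|w_\perp|^2)$ variable is less than $J$. When $|w_\perp|>\rho/4$, this variable has mean at least $4J/\delta^2$. Chebyshev's inequality then bounds the probability by $\delta^2/8$. Altogether,

$$\delta^2<\mathbb E|P\Psi(w)|^2\le2\,\mathbb E|P\Pi\Psi(w)|^2+2\,\mathbb E|(I-\Pi)\Psi(w)|^2\le\delta^2/4+o(1).$$

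The $o(1)$ term depends only on $D$ and $\Lambda$. Since $\delta^2>1/r$, this is impossible for $\Lambda\ge\Lambda_0(D,r)$. ∎

### Proof of Theorem 4

We chain over covers that are built as the queries arrive, in the manner of Rakhlin et al. (2015). Replacing $G_i$ by $y_iG_i$, we may assume that all labels are $1$. It suffices to prove the bound with $C\eta$ in place of $\eta$, for small $\eta$. We write $C_D$ for constants that depend only on $D$.

**Step 1: reduction to finitely many scales.** Enlarge $\mathcal H$, extending $G$ by independent Gaussians, so that $\mathcal H$ contains $\bigoplus_r(\mathbb R^\Lambda)^{\otimes r}$ and

$$\phi(w)=\bigoplus_r\mathbb P(Z=r)^{1/2}\,w^{\otimes r}.$$

This is possible because both sides have the same Gram kernel. Write $\phi=\sum_j\omega_j\Psi_j$, omitting terms with $\omega_j=0$. Here $\Psi_j$ has the form in Lemma 3 with $r=2^j$, and takes values in the space $\mathcal K_j$ of tensors with orders in $[2^j,2^{j+1})$. Since $1-q^m\le m(1-q)$, the map $\Psi_j$ is $\sqrt{2^{j+1}}$-Lipschitz.

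Let $\phi^\circ=\sum_{j\le j_0}\omega_j\Psi_j$. The remainder $\phi-\phi^\circ$ is $\sqrt{\mathbb EZ}$-Lipschitz, and its norm tends to zero as $j_0\to\infty$. Apply (F2) to its range together with the origin. We can then fix $j_0$, independent of $\Lambda$, such that $|\phi^\circ|^2\ge1-\eta^2$ and whp

$$\sup_w|G(\phi(w)-\phi^\circ(w))|\le\eta\sqrt M. \tag{5}$$

Condition on the internal randomness of the algorithm and on the restriction of $G$ to the orthogonal complement of $\bigoplus_{j\le j_0}\mathcal K_j$. What remains of $G$ is a finite matrix of independent standard Gaussians.

Split every query into its components in $\mathcal K_0,\dots,\mathcal K_{j_0}$, append the queries $\Psi_j(\hat w)$, and apply Gram–Schmidt. This gives orthonormal queries $e_1,e_2,\dots$. Each lies in a single $\mathcal K_j$, and at most $\Lambda^{D+1}$ lie in any one of them. By rotation invariance, the answers $g_t=G(e_t)$ are independent $N(0,I_M)$ vectors.

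Pad the sequence to a deterministic length $Q$ with zero queries and fresh Gaussian answers, and let $g_{Q+1}$ be one more fresh Gaussian. Let $P_t$ project onto the span of $e_1,\dots,e_t$. Both $e_t$ and $P_t$ are determined by $g_1,\dots,g_{t-1}$.

**Step 2: admissible vectors.** Call a random vector $u$ in the range of $P_Q$ *admissible* if each coefficient $\beta_t=\langle u,e_t\rangle$ is determined by $g_1,\dots,g_{t-1}$. Admissible vectors form a linear space. If $u$ is admissible and always satisfies $|u|\le\rho$, then

$$G(u)+\sqrt{\rho^2-|u|^2}\;g_{Q+1}\sim N(0,\rho^2I_M). \tag{6}$$

To see this, put $\beta_{Q+1}=\sqrt{\rho^2-|u|^2}$ and take the expectation of the bounded martingale

$$\exp\sum_{s\le t}\Big(\mathrm i\beta_s\langle v,g_s\rangle+\tfrac12\beta_s^2|v|^2\Big),\qquad v\in\mathbb R^M .$$

By (6) and Jensen's inequality, $\mathbb E\exp(|G(u)|^2/4\rho^2)\le2^{M/2}$. Any admissible vector can be stopped just before $\sum\beta_t^2$ exceeds $\rho^2$, and it remains admissible. Hence every admissible $u$ satisfies

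$$\mathbb P\big(|u|\le\rho,\ |G(u)|>2\rho\sqrt{M+x}\big)\le e^{-x}\qquad(x\ge0). \tag{7}$$

**Step 3: covers at one scale.** Fix $j\le j_0$ and $\delta\le1/4$. Let $\mathcal A$ be a fixed maximal $\delta/\sqrt{2^{j+1}}$-separated subset of $\mathbb S$. For $z\in\mathcal A$, let $\tau(z)$ be the first $t\le Q$ with $|P_t\Psi_j(z)|>\delta$. List the points for which this time exists as $z_1,z_2,\dots$, in order of $\tau$, breaking ties by a fixed rule. By Lemma 3 with $D+1$ in place of $D$, the list has at most $(CD/\delta)^{2\Lambda}$ entries.

For each integer $l$ up to this bound, define

$$u_l=(P_Q-P_{\tau(z_l)-1})\Psi_j(z_l),$$

with $u_l=0$ if $z_l$ does not exist. The vectors $e_1,\dots,e_t$ determine whether $z_l$ has been listed by time $t$ and, if so, which point it is. So $u_l$ is admissible. It lies in $\mathcal K_j$ and has norm at most $1$.

Some $z\in\mathcal A$ has $|\Psi_j(z)-\Psi_j(\hat w)|\le\delta$. Since $P_Q$ fixes $\Psi_j(\hat w)$, we have $|P_Q\Psi_j(z)|\ge1-\delta>\delta$. Thus $z=z_l$ for some $l$. By the definition of $\tau$, this index satisfies $|u_l-\Psi_j(\hat w)|\le2\delta$.

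**Step 4: combining the scales.** Given $h>0$, use Step 3 with $\delta=h/\omega_j$ for each $j\le j_0$ with $\omega_j\ge4h$. Let $\mathcal L_h$ consist of all sums $\sum_j\omega_ju^{(j)}$, with one vector from each of these lists. Put

$$d(h)^2=\sum_j\min\{\omega_j,h\}^2,\qquad \ell(h)=\sum_j\log_+(\omega_j/h).$$

The family $\mathcal L_h$ has a deterministic index set, of size at most $\exp(C_D\Lambda\ell(h))$. Its members are admissible and have norm at most $1$. One of them is within $4d(h)$ of $\phi^\circ(\hat w)$.

We have $d(h)^2\le h\sqrt{\mathcal E}$ and $\ell(h)\le\sqrt{\mathcal E}/h$. Choose $h_m=2^{-m}\eta^4/\sqrt{\mathcal E}$ for $m\ge0$. Then $d(h_m)\le\eta^22^{-m/2}$ and $\ell(h_0)\le\mathcal E/\eta^4$. Moreover,

$$\sum_md(h_m)\sqrt{\ell(h_{m+1})}\le\sum_m\Big(\frac{d(h_m)^2}{h_m}+h_m\ell(h_{m+1})\Big)\le C\sum_j\omega_j=C\sqrt{\mathcal E}. \tag{8}$$

The second inequality holds because, for each $j$, both $\sum_m\min\{\omega_j^2/h_m,h_m\}$ and $\sum_mh_m\log_+(2\omega_j/h_m)$ are at most $C\omega_j$.

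**Step 5: chaining.** Apply (7) to every difference between a member of $\mathcal L_{h_{m+1}}$ and a member of $\mathcal L_{h_m}$, with

$$\rho=8d(h_m),\qquad x=2C_D\Lambda\ell(h_{m+1})+(m+1)M .$$

The total failure probability is at most $\sum_me^{-(m+1)M}$. Let $u^m$ be the member of $\mathcal L_{h_m}$ closest to $\phi^\circ(\hat w)$. Then $|u^{m+1}-u^m|\le8d(h_m)$, and $u^m\to\phi^\circ(\hat w)$ in a finite-dimensional space. Summing the increments and using (8), we get whp

$$|G(\phi^\circ(\hat w))-G(u^0)|\le C\eta^2\sqrt M+C_D\sqrt{\Lambda\mathcal E}. \tag{9}$$

By (6), for each member $u$ of $\mathcal L_{h_0}$ the vector $\zeta(u)=G(u)+\sqrt{1-|u|^2}\,g_{Q+1}$ is standard Gaussian. By Gaussian concentration, the average of $f$ over its coordinates is within $\eta$ of $\mathbb Ef(g)$, except with probability $2e^{-M\eta^2/2}$. Assume that $\alpha\ge C_D\mathcal E/\eta^6$ with $C_D$ large. Then whp this holds for all members at once, and in particular for $u^0$.

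Finally, $|u^0|\ge|\phi^\circ|-4\eta^2$, so $1-|u^0|^2\le C\eta^2$. Also $|g_{Q+1}|\le2\sqrt M$ whp. With (5) and (9), this gives

$$|G(\phi(\hat w))-\zeta(u^0)|\le C\eta\sqrt M .$$

Since $f$ is $1$-Lipschitz, the theorem follows. ∎

### Proof of Theorem 5

The fields $H_0,\dots,H_T$ are independent. Put $z_0=w_0$ and $z_b=w_{b-1}$ for $b\ge1$. Then $z_b$ is independent of $H_b$. The step lengths decrease geometrically, so all steps numbered $b$ or later stay in the ball $\mathsf B_b$ of radius $C\mu U_b^{-1/2}$ around $z_b$.

We first control the derivative of $H_b$ on $\mathsf B_b$. Let $v,v'$ be unit tangent vectors at $w,w'$, and put $q=\langle w,w'\rangle$ and $d=|w-w'|$. The derivatives of $w^{\otimes r}$ in these directions have squared norm $r$ and inner product

$$r\langle v,v'\rangle q^{r-1}+r(r-1)\langle v,w'\rangle\langle v',w\rangle q^{r-2}.$$

Both $|\langle v,w'\rangle|$ and $|\langle v',w\rangle|$ are at most $d$. The squared distance between the two derivatives is therefore at most $r|v-v'|^2+3r^2d^2$. It is also at most $4r$. Averaging over $r=Z_b$, and using $\min\{1,t\}\le t^{1/4}$ and Lemma 2, we get

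$$U_b^{-1}\,\mathbb E\big(\partial_vH_b(w)-\partial_{v'}H_b(w')\big)^2\le|v-v'|^2+C(U_bd^2)^{1/4}. \tag{10}$$

In particular, by (F2), $H_b$ is almost surely continuously differentiable.

Condition on $z_b$. In the canonical metric of the field $U_b^{-1/2}\partial_vH_b(w)$, the unit tangent vectors based in $\mathsf B_b$ have covering numbers at most $(C/h)^{5\Lambda}$, by (10). Two velocity vectors of a great-circle arc of length at most $\mu$ inside $\mathsf B_b$ are at distance at most $C\mu^{1/4}$ in this metric. Apply (F2) with $M=1$. Whp, along every such arc the derivative of $H_b$ varies by at most

$$C\mu^{1/4}\sqrt{\Lambda U_b\log(1/\mu)}\le C\mu^{1/5}\sqrt{\Lambda U_b}. \tag{11}$$

Next condition on $H_0,\dots,H_{b-1}$. The vector $\nabla H_b(z_b)$ is Gaussian in the tangent space, with covariance $(\mathbb EZ_b)I$. Projecting orthogonally to $\nabla S_{b-1}(z_b)$ shows that $|\nabla S_b(z_b)|\ge c\sqrt{\Lambda U_b}$ whp.

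Step $b$ lies in each of $\mathsf B_0,\dots,\mathsf B_b$. By (11), throughout this step the derivative of $S_b$ is at least

$$c\sqrt{\Lambda U_b}-C\mu^{1/5}\sum_{i\le b}\sqrt{\Lambda U_i}\ge\frac c2\sqrt{\Lambda U_b},$$

provided that $\mu$ is a small enough absolute constant. Consequently

$$S_b(w_b)\ge S_{b-1}(w_{b-1})+H_b(z_b)+c\mu\sqrt\Lambda/2 .$$

Each $H_b(z_b)$ is a standard Gaussian, and so is $o(\sqrt\Lambda)$ whp. Summing over $b$ completes the proof. ∎

### Proof of Theorem 1

**(a)** We first relate the mean margin to the accuracy. The processes $y_iG_i-\bar G/\sqrt M$ are jointly independent of $\bar G$. Let $u$ be a unit feature vector chosen using only $\bar G$ and independent randomness. Conditionally on these, the margins $y_iG_i(u)$ are distributed as

$$\frac{\bar G(u)}{\sqrt M}+g_i-\frac1M\sum_lg_l ,$$

with independent standard Gaussians $g_i$. By the law of large numbers, there is a constant $t_\gamma$ such that

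$$\bar G(u)\ge t_\gamma\sqrt M\ \text{ whp}\quad\Longrightarrow\quad\text{accuracy}\ge1-\gamma\ \text{ whp}. \tag{12}$$

In the procedure of Section 6, $U_1\ge\chi$, and $U_{b+1}/U_b=1+(X-1)/(b+1)\ge\chi$ for $1\le b<T$. By Theorem 5, the final feature vector $u$ satisfies whp

$$\bar G(u)=S_T(w_T)/\sqrt{T+1}\ge c\sqrt{T\Lambda}.$$

Since $(X-1)/(\chi-1)\ge\chi^{k-1}\ge1$, we have $T\ge c\min\{B,X\}$. Now apply (12).

**(b)** We have $1-\kappa(t)\le\chi(1-t)$ on $[-1,1]$. Hence, for unit vectors,

$$|L_w(u)-L_{w'}(u')|\le\sqrt\chi\,\big(|w-w'|+|u-u'|\big).$$

By induction, $(w,\theta)\mapsto\phi_B(w,\theta)$ is $C^p$-Lipschitz. For $\Lambda\ge B$, its range satisfies (F2) with $d=2\Lambda$ and $A=C^p$.

Given $\eta>0$, we can therefore choose a finite grid $\Theta\subset[0,\pi/2]^B$, independent of $\Lambda$, such that whp

$$\sup_{w,\theta}\ \min_{\theta'\in\Theta}\big|G(\phi_B(w,\theta))-G(\phi_B(w,\theta'))\big|\le\eta\sqrt M .$$

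For each $\theta'\in\Theta$, apply Theorem 4 to the map $\phi_B(\cdot,\theta')$ and the output $\hat w$ of the given algorithm. By Theorem 3, the condition $\alpha\ge C_{\eta,D}\min\{B,\chi^k\}$ suffices for every $\theta'$. A union bound over $\Theta$ shows that, for any given $1$-Lipschitz $f$, whp

$$\Big|\frac1M\sum_if\big(y_iY_i(\hat w,\hat\theta)\big)-\mathbb Ef(g)\Big|\le2\eta .$$

The ramp $f_\gamma(t)=\min\{1,(1+t/\gamma)_+\}$ dominates $\mathbf 1\{t>0\}$ and satisfies $\mathbb Ef_\gamma(g)\le1/2+\gamma/4$. Take $f=\gamma f_\gamma$ and $\eta=\gamma^2/4$. ∎

### Proof of Theorem 2

**(a)** View the plain network as one block with $k=p$. Lemma 2 gives $\mathbb P(Z\ge c\chi^p)\ge c$. For a small absolute constant $c_1$, a cap of angular radius $\pi/4$ contains at least $\chi^{p(\Lambda-1)/2}$ points with pairwise distances at least $c_1\chi^{-p/2}$. Their inner products $q$ lie in $[0,1-c\chi^{-p}]$, so $1-\mathbb Eq^Z\ge c$.

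By (F3) and Gaussian concentration, the maximum of $\bar G(\phi_B)$ over these points is at least $c\sqrt{p\Lambda}$ whp. Apply (12) to the maximizer.

**(b)** As shown in the proof of Theorem 1(b), the range of $\phi_B$ has an $\eta$-net with at most $(C^p/\eta)^{2\Lambda}$ points. At each net point the margins form a standard Gaussian vector. Let $\alpha\ge C_\eta p$ with $C_\eta$ large. By Gaussian concentration and a union bound, whp the average of $f=\gamma f_\gamma$ over the margins is within $\eta$ of $\mathbb Ef(g)$ at every net point.

By (F2), whp every output vector is within $C\eta\sqrt M$ of the output vector at some net point. So the accuracy is everywhere at most $1/2+\gamma/4+C\eta/\gamma$. Take $\eta=c\gamma^2$. ∎

### Proof of Theorem 6

By the proof of Lemma 1, connecting layers $0,\dots,b$ to the output gives the normalized feature vector $(b+1)^{-1/2}(\psi_0\oplus\dots\oplus\psi_b)$. With $k=1$ and all $s_b=1$, equation (3) gives $U_{b+1}\ge\chi U_b$ for every $b$. Theorem 5 with $T=p$, followed by (12), proves the first claim.

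The proof of Theorem 2(b) uses only that the feature map has unit norm and is $C^p$-Lipschitz. Both properties hold here, which proves the second claim. ∎

### Proof of Proposition 1

Fix $\Lambda$ and the internal randomness of the algorithm. We may assume that the algorithm receives a fixed number of scalar answers. A transcript $t=(t_j)$ determines all evaluation points and the returned parameters. Let $A_j(t)$ be the noiseless answers at these points, and let $\varphi$ be the density of the noise. The joint density of the transcript and the final sign pattern $s$ is

$$\mathbb E\Big[\mathbf 1\{\operatorname{sign}Y(\hat w(t),\hat\theta(t))=s\}\prod_j\varphi\big(t_j-A_j(t)\big)\Big].$$

For fixed $t$, the integrand is a bounded function of finitely many outputs and derivatives. It is almost surely continuous under the limit law. By Lemma 1 these densities converge pointwise as $n\to\infty$, and by Scheffé's lemma the laws converge in total variation. It therefore suffices to treat noisy algorithms in the wide limit.

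Part (b) applies unchanged, since an algorithm can generate the noise itself.

For part (a), the noise in $\nabla S_b$ has norm at most $C\varsigma\sqrt{(b+1)\Lambda}\le C\varsigma\sqrt{\Lambda U_b}$ whp. It lowers the initial derivative along step $b$ by at most twice this amount, which the proof of Theorem 5 absorbs when $\varsigma$ is a small absolute constant. The point $z_b$ is still independent of $H_b$. The iterates depend only on $\bar G$ and the independent noise, so (12) still applies. ∎
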